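# Exact separation rates for testing minimum signal strength in high-dimensional models

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how small a violation of the beta-min condition can be detected. The condition says that each of $p$ coefficients is either zero or at least $c$ in magnitude. Existing tests are guaranteed to reject only when some coefficient misses it by many standard errors. For $s$-sparse Gaussian means, we find the minimax separation rate in every $\ell_q$ distance with $q<\infty$, for every $c$, on both sides of $s=\sqrt p$. Below $\sqrt p$, projecting an estimator onto the null is rate optimal. Above it, a test built from entire functions detects average shortfalls as small as $(\log p)^{-3/2}$ standard errors. In that range we identify the separation up to a factor $1+o(1)$ whenever $c\sqrt{\log p}\to\infty$. The constant comes from a limit law: the largest fraction of the $s$ coefficients that can lie undetected at depth $x$ below $c$ is $\operatorname{sech}^2(T\sqrt x/2)$, where $T$ is given by a planar obstacle problem. The results carry over to Gaussian linear regression with $p\gg n$. They also give the exact rate for testing the nonnegative orthant.

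*Keywords:* beta-min condition, minimax testing, composite null, exact asymptotics, obstacle problem, linear model

# 1 Introduction

Variable selection with many more covariates than observations rests on two assumptions: few coefficients are nonzero, and none of the nonzero ones is small. Zhu and Bradic (2017) proposed to test the second, known as the beta-min condition, by projecting an initial estimator in $\ell_1$ onto the set

$$\mathcal B_0(c)=\{\theta\in\mathbb R^p:\ \theta_j=0\text{ or }|\theta_j|\ge c\text{ for every }j\}.$$

The length of the projection estimates the distance from the parameter to the null. We ask how large this distance must be before any test can notice it.

We work first with the sequence model

$$Y=\theta+\xi,\qquad \xi\sim N(0,\mathbb I_p),\qquad \|\theta\|_0\le s,\tag{1.1}$$

in which $\theta$ and $c$ are measured in standard errors. Fix $1\le q<\infty$, and let $d_q(\theta)$ be the $\ell_q$ distance from $\theta$ to $\mathcal B_0(c)$. The testing problem is

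$$H_0:\theta\in\mathcal B_0(c)\qquad\text{vs}\qquad H_1:d_q(\theta)\ge\rho .\tag{1.2}$$

Its *minimax risk* is the infimum, over all tests, of the sum of the two worst-case error probabilities. Limits are taken as $p\to\infty$, with $s$ and $c$ depending on $p$. We call $\rho_*$ a *separation rate* if, for some constant $C$, the risk tends to one at $\rho=\rho_*/C$ and to zero at $\rho=C\rho_*$. The rate is *exact* if this holds for every $C>1$.

Our main result is that, for $s\ge p^{1/2+\gamma}$ with $\gamma>0$ fixed and $c\sqrt{\log p}\to\infty$, the exact rate is

$$\rho_*=\frac{K_q\,s^{1/q}}{T^2},\qquad K_q=\max_{t>0}\ t^2\operatorname{sech}^{2/q}(t/2).\tag{1.3}$$

The number $T$ is defined in Section 2. It does not depend on $q$, and $T^2\asymp\min(c,\sqrt{\log p})\log p$. Three cases show the content of (1.3).

**Example 1.1 (Strong signals).** Let $c\ge5\sqrt{\log p}$, so that the support can be recovered under the null. The exact rate is

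$$\frac{K_q\,s^{1/q}}{\kappa(\log s)^{3/2}},$$

where $\kappa\in(0.76,1.25]$ is an absolute constant. Projecting a thresholding estimator guarantees the rate $s^{1/q}\sqrt{\log p}$, which is larger by a factor of order $\log^2p$.

**Example 1.2 (Signals at the noise level).** Let $c$ be fixed and $s=p$. No coordinate can be reliably classified as zero or nonzero. The condition can still be tested, and the exact $\ell_1$ rate is

$$\frac{K_1}{2}\,\frac{p}{c\log p},\qquad \frac{K_1}{2}=0.878\ldots$$

**Example 1.3 (Sign constraints).** When $c$ is large, each edge of $\mathcal B_0(c)$ looks like the boundary of an orthant. As a consequence, the exact rate for testing $\theta\in[0,\infty)^p$ is $K_qp^{1/q}/\{\kappa(\log p)^{3/2}\}$.

The optimal test does not estimate $d_q(\theta)$. It estimates $\sum_jG(\theta_j)$ for a function $G$ that stays near $[0,1]$ on the allowed values and grows as fast as possible on the forbidden ones.

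## 1.1 Related Work

Tests of the beta-min condition were given by Zhu and Bradic (2017) and, independently, by Javanmard and Lee (2020). In regression with $n$ observations, the first has power at $\ell_\infty$ distances much larger than $n^{-1/4}$. The second improves this to distances that dominate $n^{-1/2}$. We know of no earlier determination of the minimax separation for this null. Sharp results on selection and multiple testing, such as those of Abraham, Castillo and Roquain (2024), take signal strength as an assumption.

For the point null, see Ingster, Tsybakov and Verzelen (2010) and Collier, Comminges and Tsybakov (2017). Among composite nulls, the closest results are those of Carpentier and Verzelen (2019, 2021) on testing the sparsity level and of Blanchard, Carpentier and Gutzeit (2018) on convex nulls. The last paper places the Euclidean rate for the orthant between $\sqrt p/(\log p)^{3/2}$ and $\sqrt p$. Example 1.3 closes this gap and gives the constant.

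Near the origin, $d_1$ is the $\ell_1$ norm. The minimax error for estimating that norm is of order $s/\sqrt{\log p}$ in our range of $s$, and Cai and Low (2011) found an exact constant for bounded means; see also Collier, Comminges and Tsybakov (2020). The rate in Example 1.1 is smaller by a factor of order $\log p$.

Several of our tools are borrowed. Unbiased estimation of analytic functions, paired with lower bounds from two mixtures, goes back at least to Lepski, Nemirovski and Spokoiny (1999). The duality between such mixtures and additive statistics is due to Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019), and the latter bound the dual problem by complex analysis. Wu and Yang (2019) use the growth of Chebyshev polynomials outside an interval to estimate support size. The function $\cos\sqrt{z^2-c^2}$ used below is their classical analogue for two half-lines. Our sharp test uses the standard construction of entire functions by a cutoff and the estimate of Hörmander (1965).

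## 1.2 Notations and organization of the paper

We write

$$L=\log p,\qquad a=\sqrt{\log s},\qquad b=\sqrt{\log(s^2/p)},\qquad E=\{x\in\mathbb R:|x|\ge c\},$$

using $b$ only when $s>\sqrt p$. Let $d(x)=\operatorname{dist}(x,E\cup\{0\})$, so that $d_q(\theta)^q=\sum_jd(\theta_j)^q$ and $d\le c/2$. Complex numbers are written $z=x+iy$, and $D(z,r)$ is an open disc. Square roots have nonnegative real part, and $\wedge$ denotes the minimum. Implied constants may depend on $q$ and $\gamma$. A problem with an empty alternative has risk zero.

Section 2 defines $T$. Section 3 constructs the test and states the results for the sequence model. Section 4 treats linear regression, and Section 5 concludes. All proofs are in the Supplementary Materials.

# 2 The edge constant

**Assumption 1.** *For a fixed $\gamma\in(0,1/2]$, we have $p^{1/2+\gamma}\le s\le p$.*

Under this assumption, $2\gamma L\le b^2\le a^2\le L$.

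To motivate the next definition, consider a statistic $\sum_jg(Y_j)$ whose null fluctuations should be smaller than $s$. The second moment of $g(Y_j)$ should be below $s^2/p$ when $\theta_j=0$, and below $s$ when $\theta_j\in E$. No single term needs to exceed $s$. By Lemma 6, these three requirements bound the entire extension of the mean function $G(x)=\mathbb Eg(x+\xi_1)$ by $e^{Q}$, where

$$Q(z)=\tfrac12\min\big\{b^2+|z|^2,\ \ a^2+\operatorname{dist}(z,E)^2,\ \ 2a^2+y^2\big\}.\tag{2.1}$$

Note that $Q\ge(b^2+y^2)/2\ge\gamma L$.

Call $v$ a *competitor* if it is subharmonic on $\mathbb C$, satisfies $v\le Q$ everywhere, and satisfies $v\le0$ on $E$. Let $u$ be the pointwise supremum of all competitors. The *edge constant* is

$$T=\lim_{x\downarrow0}\frac{u(c-x)}{\sqrt x}.\tag{2.2}$$

**Lemma 1.** *Let Assumption 1 hold and put $R=\gamma^2a/2$.*

*(i) The function $u$ is a nonnegative competitor. It is invariant under $z\mapsto\bar z$ and $z\mapsto-z$, and harmonic on $D(c,R)\setminus E$. Moreover,*

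$$u(z)^2\le\tfrac54a^3\operatorname{dist}(z,E)\quad\text{if }\operatorname{dist}(z,E)\le a/2,\tag{2.3}$$

$$u(c-x)^2\le2cx\Big(a+\frac{c^2}{2a}\Big)^2\quad\text{if }0\le x\le c.\tag{2.4}$$

*(ii) The limit (2.2) exists, and for $|z|\le(c\wedge R)/4$,*

$$u(c-z)=T\operatorname{Re}\sqrt z\,\Big\{1+O\big(\sqrt{|z|/(c\wedge R)}\big)\Big\}.$$

*(iii) With $m=c\wedge(b/\sqrt3)$,*

$$2m(b^2-m^2)\le T^2\le\min\Big\{2c\Big(a+\frac{c^2}{2a}\Big)^2,\ \tfrac54a^3\Big\}.$$

*In particular, $T^2\asymp(c\wedge\sqrt L)L$.*

*(iv) Changing $a$, $b$ and $c$ by factors $1+o(1)$ changes $T$ by a factor $1+o(1)$.*

If $c\sqrt L\to\infty$, then $T\to\infty$ and $(c\wedge R)T^2\to\infty$. Part (ii) then gives

$$u(c+\zeta^2/T^2)\to|\operatorname{Im}\zeta|\quad\text{locally uniformly in }\zeta\in\mathbb C.\tag{2.5}$$

This common local limit is the reason one formula covers all three examples.

## 2.1 Example 1.1 (continued)

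For large $c$, the two edges and the origin no longer interact.

**Lemma 2.** *There is an absolute constant $\kappa\in[4/\sqrt{27},\,5/4]$ such that, under Assumption 1, $T^2=\kappa(\log s)^{3/2}$ whenever $c\ge5\sqrt L$.*

## 2.2 Example 1.2 (continued)

If $s=p^{1-o(1)}$ and $c=o(\sqrt L)$, the two bounds in Lemma 1(iii) are asymptotically equal. Hence $T^2\sim2c\log p$.

# 3 The test statistic: the case of the sequence model

## 3.1 Construction of the test statistic

Fix $\eta\in(0,1/2]$. Call an entire function $G$ *$\eta$-admissible* if it is nonnegative on $\mathbb R$, vanishes at zero, and satisfies $|G|\le e^{(1-\eta)Q}$ on $\mathbb C$. For such a function, define

$$g(x)=\mathbb E\,G(x+i\xi_1),\qquad S_1=\sum_{j=1}^pg(Y_j),\qquad S_2=\sum_{j=1}^pg(Y_j)^2 .$$

Suppose first that $c\le13\sqrt L$. The optimal rate is attained by the closed-form choice

$$G_0(z)=\cos^2\Big(\frac\tau2\sqrt{z^2-c^2}\Big)\sin^2\Big(\frac{\pi z}{2c}\Big),\qquad\tau=\frac{\gamma\sqrt L}{30}.\tag{3.1}$$

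It takes values in $[0,1]$ on $E$, while on $(-c,c)$ its cosine becomes a hyperbolic cosine. The optimal constant needs a function with the fastest possible growth at $\pm c$.

**Lemma 3.** *Let Assumption 1 hold, with $c\sqrt L\to\infty$ and $c\le13\sqrt L$. Fix $\eta\in(0,1/8)$. For large $p$ there is an $\eta$-admissible $G$ such that $G\le1+2\eta$ on $E$, $G\ge\eta G_0$ on $\mathbb R$, and*

$$G\big(\pm(c-t^2/T^2)\big)\ge\cosh^2\{(1-4\eta)t/2\}-o(1)$$

*uniformly over bounded $t\ge0$.*

A threshold $c>c_0:=13\sqrt L$ is reduced to $c_0$ as follows. Reject if $\max_jd(Y_j)>2\sqrt L$. Otherwise, move every $Y_j$ with $|Y_j|>c/2$ toward zero by $c-c_0$, and apply the test for $c_0$.

## 3.2 Construction of the critical value

Let $A\ge1$ be an upper bound for $G$ on $E$. We reject when

$$S_1>(A+\eta)s\qquad\text{or}\qquad S_2>s^2p^{-\gamma\eta}.\tag{3.2}$$

The second condition catches the alternatives under which $S_1$ has a large variance.

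**Lemma 4.** *Let Assumption 1 hold and let $G$ be $\eta$-admissible. The size of the test (3.2) tends to zero. Its power tends to one uniformly over all $\theta$ with $\sum_jG(\theta_j)\ge(A+2\eta)s$.*

## 3.3 Theoretical properties

We begin with the rate, for an arbitrary sequence $c>0$.

**Theorem 1.** *Consider the problem (1.2) in the model (1.1).*

*(i) If $1\le s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$, then $s^{1/q}(c\wedge\sqrt L)$ is a separation rate.*

*(ii) Under Assumption 1, $s^{1/q}\delta$ is a separation rate, where*

$$\delta=\begin{cases}c,& c\le L^{-1/2},\\ 1/(cL),&L^{-1/2}\le c\le L^{1/2},\\ L^{-3/2},&c\ge L^{1/2}.\end{cases}$$

Part (i) follows from standard arguments and is included for comparison. There, projection is rate optimal because small coefficients can hide among the zeros.

The largest possible distance is $s^{1/q}c/2$. The separation is of smaller order than this precisely when $c\gg\sqrt L$ in case (i), and when $c\gg1/\sqrt L$ in case (ii). The next theorem covers the whole of the latter range.

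**Theorem 2.** *Let Assumption 1 hold and let $c\sqrt L\to\infty$.*

*(i) Fix $t>0$ and $\omega\in(0,1)$. Consider the alternative that at least $\omega s$ coordinates satisfy*

$$c/2\le|\theta_j|\le c-t^2/T^2 .$$

*The minimax risk tends to one if $\omega<\operatorname{sech}^2(t/2)$, and to zero if $\omega>\operatorname{sech}^2(t/2)$.*

*(ii) The exact separation rate for (1.2) is $K_qs^{1/q}/T^2$.*

*Remark 1.* A shortfall of order $T^{-2}$ shared by many coordinates would be easy to detect if the others were known to be zero. The difficulty comes from the coordinates that obey the condition. They can be arranged within $E$ to mask the shortfall, and part (i) says how many of them this takes.

**Corollary 1** (Example 1.3 continued). *Let $Y\sim N(\theta,\mathbb I_p)$ with $\theta\in\mathbb R^p$ arbitrary. The exact rate for testing $\theta\in[0,\infty)^p$ in $\ell_q$ distance is $K_qp^{1/q}/(\kappa L^{3/2})$.*

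# 4 Applications to linear regression

Consider the model $Y=X\beta+\varepsilon$ with $\|\beta\|_0\le s$. The $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\varepsilon\sim N(0,\sigma^2\mathbb I_n)$ is independent of $X$. We test $\beta\in\mathcal B_0(c_n)$ and put $c=\sqrt n\,c_n/\sigma$. The tests below do not use $\sigma$, and the lower bounds hold even when $\sigma$ is known.

**Theorem 3.** *Let $\Sigma=\mathbb I_p$, let Assumption 1 hold, and let $sL=o(n)$. Then $\sigma n^{-1/2}s^{1/q}\delta$ is a separation rate. If in addition $c\sqrt L\to\infty$, and either $c\ge5\sqrt L$ or $p\le n^{1+o(1)}$, then the exact rate is*

$$\frac{\sigma}{\sqrt n}\,\frac{K_qs^{1/q}}{T^2}.$$

Zhu and Bradic (2017) work with small $s$ and unknown $\Sigma$, and they motivate the test by thresholds with $c\gg\sqrt{sL}$. The fast rate persists in that setting once coefficients close to zero are excluded.

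**Theorem 4.** *Let $\Sigma$ be unknown, with eigenvalues in $[1/C_0,C_0]$ for a constant $C_0\ge1$. Suppose that $s\to\infty$, $sL=o(n)$ and $c\gg\sqrt{sL}$. If the alternative is restricted to $\beta\in\mathcal B_0(c_n/2)$, then*

$$\frac{\sigma s^{1/q}}{\sqrt n\,(\log s)^{3/2}}$$

*is a separation rate.*

# 5 Conclusion and discussion

We have found the resolution at which the beta-min condition can be checked. When the model has substantially more than $\sqrt p$ nonzero coefficients, this resolution is much finer than the accuracy with which any coefficient can be estimated. It is governed by one number, $T$, and one profile, $\operatorname{sech}^2$.

Several questions remain. We have bounds for $\kappa$ but no closed form, and we have not treated the window $s=p^{1/2+o(1)}$. In regression with $c<5\sqrt L$ and $p$ polynomially larger than $n$, we obtain the rate but not the constant. Our tests use the bound $s$ and the normality of the errors. For unknown $\Sigma$, we do not know the rate without the restriction made in Theorem 4.

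# Supplementary Materials

The proofs follow the order of the main text. Two technical lemmas and the cited theorems are stated in Appendix D. Basic facts on subharmonic functions can be found in Ransford (1995).

## A Proof of results in Section 2

Let $W_m(z)=|\operatorname{Im}\sqrt{z^2-m^2}|$. This function is continuous, vanishes at real points with $|x|\ge m$, and is positive and harmonic elsewhere. It is therefore subharmonic. It satisfies $x^2(W_m^2-y^2)=W_m^2(m^2+y^2-W_m^2)$, and comparing signs gives

$$|y|\le W_m(z)\le\sqrt{m^2+y^2}.\tag{A.1}$$

**Proof of Lemma 1.** (i) Zero is a competitor, so $u\ge0$. The symmetries of $u$ are those of $Q$ and $E$.

Let $v$ be a competitor, let $x_1\in E$, and put $r=a/\sqrt3$. On $D(x_1,r)$ we have $v\le2a^2/3$, and $v\le0$ on one radius of this disc. A square root maps the slit disc onto a half-disc. This shows that the circle has harmonic measure at most $(4/\pi)\arctan\sqrt{|z-x_1|/r}$ at $z$. Hence

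$$\max\{v(z),0\}^2\le\frac{64\sqrt3}{9\pi^2}\,a^3|z-x_1|\le\tfrac54a^3|z-x_1|,$$

which proves (2.3).

On the strip $|y|\le a$ we have $v\le a^2+c^2/2$. By (A.1) and the extended maximum principle on the strip minus $E$, it follows that $v\le\{a+c^2/(2a)\}W_c$ there. Since $W_c(c-x)\le\sqrt{2cx}$, this proves (2.4).

The upper semicontinuous regularization of $u$ is subharmonic. It is at most $Q$, because $Q$ is continuous, and it vanishes on $E$ by (2.3). It is thus a competitor and equals $u$.

On $D(c,R)$, inequality (2.3) gives $u\le\gamma a^2\le\inf Q$. The Poisson modification of $u$ on any closed disc in $D(c,R)\setminus E$ is therefore a competitor. It must equal $u$, so $u$ is harmonic there.

(ii) Put $r_0=\sqrt{c\wedge R}$. The function $U(\zeta)=u(c-\zeta^2)$ is nonnegative and harmonic on the half-disc $\{\operatorname{Re}\zeta>0,\ |\zeta|<r_0\}$. By (2.3) it vanishes continuously on the diameter. Reflection gives

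$$U=\sum_{k\ge1}t_kr^k\sin k\phi,$$

where $r=|\zeta|$ and $\phi\in(0,\pi)$ is the angle from the diameter. Since $U\ge0$ and $|\sin k\phi|\le k\sin\phi$, the formula for Fourier coefficients gives $|t_k|\le kt_1r_0^{1-k}$. Therefore

$$|U-t_1\operatorname{Re}\zeta|\le t_1\operatorname{Re}\zeta\sum_{k\ge2}k^2(r/r_0)^{k-1}.$$

This is the claim, with $T=t_1$.

(iii) The upper bounds follow from (2.3) and (2.4). By (A.1),

$$\sqrt{b^2-m^2}\;W_m\le\tfrac12(b^2+y^2)\le Q.$$

The left side vanishes on $E$, because $m\le c$. The middle term does not depend on $x$, so the translate $\sqrt{b^2-m^2}\,W_m(z-c+m)$ is also at most $Q$. It too vanishes on $E$, and is a competitor. At $z=c-x$ it equals $\sqrt{(b^2-m^2)x(2m-x)}$, which gives the lower bound.

(iv) Use primes for the perturbed quantities and put $k=c/c'$. Then $kE'=E$, and $Q(kz)/Q'(z)\to1$ uniformly in $z$. Hence $u(kz)=(1+o(1))u'(z)$ uniformly, and $T'/T\to1$. □

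**Proof of Lemma 2.** Let $\varrho(z)=\operatorname{dist}(z,[c,\infty))$ and

$$Q_\infty=\tfrac12\min\{a^2+\varrho^2,\ 2a^2+y^2\}.$$

Define $u_\infty$ in the same way as $u$, using $Q_\infty$ and $[c,\infty)$. As above, it is a competitor for this problem, and clearly $u\le u_\infty$. The function $a^{-2}u_\infty(c+az)$ involves no parameters. It therefore suffices to show that $u=u_\infty$ near $c$.

For $k>0$, let $J_k$ be the $C^1$ function that vanishes on $(-\infty,0]$, has second derivative $1$ on $(0,k/2)$ and $-1$ on $(k/2,k)$, and equals $k^2/4$ on $[k,\infty)$. Consider

$$v_1(z)=\tfrac12(a^2+y^2)+J_{\sqrt2a}(c-a-x)-\tfrac12\max\{a-\varrho(z),0\}^2 .$$

Because $\varrho$ is convex and $1$-Lipschitz, the last term, with its sign, has Laplacian at least $-\mathbf 1\{\varrho<a\}$. The middle term has Laplacian at least $-\mathbf 1\{x<c-a\}$. These two sets are disjoint, so $v_1$ is subharmonic. Also $v_1\le Q_\infty$, and $v_1=0$ on $[c,\infty)$. Since $v_1=Q_\infty$ for $x\le c-3a$, we obtain

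$$u_\infty(z)=a^2+y^2/2\qquad\text{for }x\le c-3a.$$

Next, $v_2(z)=\frac12(b^2+y^2)+J_{\sqrt{2L}}(|x|)$ is subharmonic, and $v_2\le Q$ for $|x|\le c-3a$. It equals $a^2+y^2/2$ for $|x|\ge\sqrt{2L}$. On $x\ge\sqrt{2L}$ we have $Q=Q_\infty$.

Since $c-3a>\sqrt{2L}$, the functions $u_\infty(-z)$, $v_2(z)$ and $u_\infty(z)$ agree on overlapping strips and glue to a competitor. Hence $u=u_\infty$ near $c$, and $T^2=\kappa a^3$. The bounds on $\kappa$ are those of Lemma 1(iii) with $s=p$. □

## B Proof of results in Section 3

### B.1 Proof of Lemmas 3 and 4

We first record the properties of $G_0$. Put $N=c\tau$, and suppose that $N\ge\pi$ and $c\le13\sqrt L$. By (A.1),

$$\log|G_0|\le\tau c+2\tau|y|\le\tau c+4\tau^2+y^2/4\le\gamma L/2+y^2/4\le Q/2 .$$

Thus $G_0$ is $\frac12$-admissible.

Let $\Lambda(x)=c\tau^2d(x)$. For $c/2\le|x|\le c$ we have $G_0\ge\frac18e^{\sqrt\Lambda}$. For $|x|\le c/2$ we have $G_0\ge\frac14e^{N/2}\Lambda^2/N^4$ and $\Lambda\le N^2$. Consequently,

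$$\Lambda^{q+1}\le C_qG_0\ \ \text{if }|x|\ge c/2,\qquad \Lambda^{q+1}\le4N^{2q+2}e^{-N/2}G_0\ \ \text{if }|x|\le c/2.\tag{B.1}$$

**Proof of Lemma 3.**

**Step 1: a local function.** The domain $D(c,R)\setminus E$ is a disc with one or two slits reaching the boundary, so it is simply connected. Let $h$ be holomorphic on it, with $\operatorname{Re}h=u$ and $h(\bar z)=\overline{h(z)}$. Put

$$f_0=\cosh\{(1-4\eta)h/2\}.$$

At interior points of $E$, reflection shows that $h$ has purely imaginary boundary values. By symmetry, the values on the two sides are opposite. Since $\cosh$ is even, $f_0$ extends holomorphically across $E$. The endpoints are removable singularities, because $|f_0|^2\le e^{(1-4\eta)u}$.

Thus $f_0$ is holomorphic on $D(c,R)$ and satisfies $|f_0|\le1$ on $E\cap D(c,R)$. Set

$$f_1(z)=f_0(z)e^{-\eta(z-c)^2/4},\qquad\varphi=(1-4\eta)u+\eta y^2.$$

Then

$$|f_1|^2\le e^{\varphi-\eta|z-c|^2/2},\qquad\Delta\varphi\ge2\eta,\qquad\varphi\le(1-2\eta)Q.\tag{B.2}$$

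**Step 2: an entire function.** Take a smooth cutoff $0\le\chi\le1$ supported in $D(c,R)$, with $\chi=1$ on $D(c,R/2)$ and $|\nabla\chi|\le1$. This is possible for large $p$. Apply Hörmander's theorem to $f_1\bar\partial\chi$. By (B.2) and $R^2\asymp L$, it gives a function $k$ with $\bar\partial k=f_1\bar\partial\chi$ and

$$\int|k|^2e^{-\varphi}\le p^{-\epsilon_1}$$

for some fixed $\epsilon_1>0$. The function $f=\chi f_1-k$ is entire, and $\int|f|^2e^{-\varphi}=O(1)$.

We now use the sub-mean inequality on discs of radius one. The function $\sqrt{2Q}$ is $1$-Lipschitz and $\inf Q\to\infty$. Hence

$$|f|^2\le e^{(1-2\eta+o(1))Q}\quad\text{on }\mathbb C .$$

Let $x$ be real with $\operatorname{dist}(x,E)\le1$. By (2.3), $\varphi=O(L^{3/4})$ on $D(x,1)$.

- If $|x-c|\le R/2-1$, then $k$ is holomorphic on this disc, so $|k(x)|^2\le p^{-\epsilon_1+o(1)}$.
- Otherwise, (B.2) shows that $\int_{D(x,1)}|f|^2e^{-\varphi}$ is bounded by a negative power of $p$, so $f(x)=o(1)$.

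It follows that $|f|\le1+o(1)$ on $E$ and $f=f_1+o(1)$ on $[c-1,c]$.

Put $F(z)=f(z)\overline{f(\bar z)}$, which is entire and equals $|f|^2$ on $\mathbb R$. By (2.5),

$$F(c-t^2/T^2)\to\cosh^2\{(1-4\eta)t/2\}$$

uniformly over bounded $t$.

**Step 3: the second edge and the origin.** Define

$$w(z)=\tfrac12\sin^2\Big(\frac{\pi z}{2c}\Big)\Big\{1+\sin\Big(\frac{\pi z}{2c}\Big)\Big\},$$

$$G(z)=F(z)w(z)+F(-z)w(-z)+\eta G_0(z).$$

On $\mathbb R$ we have $w\ge0$ and $w(x)+w(-x)\le1$. Also $w(0)=0$, and $w(c-t^2/T^2)\to1$ because $cT^2\to\infty$. Finally,

$$\log|w|\le\frac{3\pi|y|}{2c}\le\frac{3\pi Q}{2bc}=o(Q).$$

Together with Step 2 and the admissibility of $G_0$, these facts give all the claims. □

**Proof of Lemma 4.** The third term of (2.1) gives $\|g\|_\infty\le s^{1-\eta}/\sqrt\eta$. The function $g$ is real. Since $\xi_1+i\xi_2$ is rotation invariant, the mean value property gives

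$$\mathbb Eg(x+\xi_1)=\mathbb EG(x+\xi_1+i\xi_2)=G(x).$$

By Lemma 6 and the first two terms of (2.1), the second moment $\mathbb Eg(x+\xi_1)^2$ is at most $(s^2/p)^{1-\eta}/\eta$ at $x=0$. It is at most $s^{1-\eta}/\eta$ for $x\in E$.

Write $V=\mathbb ES_2$ and $V_0=s^2p^{-\gamma\eta}$, and note that $\operatorname{Var}S_1\le V$. Under the null,

$$\mathbb ES_1\le As,\qquad V\le(2/\eta)s^2p^{-2\gamma\eta}=o(V_0).$$

The inequalities of Chebyshev and Markov show that the size tends to zero.

Now let $\mathbb ES_1\ge(A+2\eta)s$. If $V\le2V_0$, then $\operatorname{Var}S_1=o(s^2)$, and the first condition in (3.2) holds with probability tending to one. If $V>2V_0$, then $\operatorname{Var}S_2\le\|g\|_\infty^2V$ gives

$$\mathbb P(S_2\le V_0)\le4\|g\|_\infty^2/V\le(2/\eta)s^{-2\eta}p^{\gamma\eta}\to0 .\qquad\square$$

### B.2 A dual form of the lower bound

**Lemma 5.** *Let Assumption 1 hold. Fix $0<\omega<\omega'<1$ and let $x_0=x_0(p)\in(0,c)$. Let $\Theta$ be the set of $s$-sparse vectors with entries in $E\cup\{0,x_0\}$, at least $\omega s$ of which equal $x_0$. Suppose that the minimax risk against $\Theta$ does not tend to one. Then, along a subsequence, there are entire functions $H$, real on $\mathbb R$, with*

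$$\log|H|\le(1+o(1))u\ \text{ on }\mathbb C,\qquad H(x_0)\ge2/\omega'-1 .$$

**Proof of Lemma 5.** Choose $\eta>0$ with $(1-\eta)\omega'>\omega$, and put $\epsilon=(1-\eta)s/p$ and $E_0=E\cup\{0\}$. Let $\nu_0$ and $\nu_1$ be probability measures on $E_0$ and $E_0\cup\{x_0\}$ respectively. Draw the coordinates of $\theta$ independently, from $\nu_k$ with probability $\epsilon$ and equal to zero otherwise. Let $m_k$ be the resulting density of $Y_1$. Define

$$\mathcal D=\int\frac{(m_1-m_0)^2}{m_1+m_0},\qquad v_*=\sup_{\nu_0,\nu_1}\big\{\nu_1(\{x_0\})-Lp\,\mathcal D\big\}.$$

Suppose that $v_*>\omega'$ for all large $p$. Then some pair has $\nu_1(\{x_0\})>\omega'$ and $p\mathcal D\le1/L$. Since $\int(\sqrt{m_1}-\sqrt{m_0})^2\le\mathcal D$, the two laws of $Y$ are within $L^{-1/2}$ in total variation. By binomial concentration, the two priors give probability tending to one to the $s$-sparse null and to $\Theta$ respectively. The risk then tends to one, contrary to the hypothesis. Hence $v_*\le\omega'$ along a subsequence.

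Pointwise maximization gives

$$\mathcal D=\max_{\|f\|_\infty\le1}\int\{2f(m_1-m_0)-f^2(m_1+m_0)\}.$$

Put $M=2Lp\epsilon\le2Ls$ and $g=Mf$. Write $G(x)=\mathbb Eg(x+\xi_1)$ and $P(x)=\mathbb Eg(x+\xi_1)^2$. Then $v_*=\sup_\nu\min_{\|g\|_\infty\le M}\mathcal L(\nu,g)$, where

$$\mathcal L(\nu,g)=\nu_1(\{x_0\})+\int G\,d(\nu_0-\nu_1)+\frac1{2M}\int P\,d(\nu_0+\nu_1)+\frac{1-\epsilon}{\epsilon M}P(0).$$

This expression is affine in $\nu=(\nu_0,\nu_1)$. It is convex and weak\* lower semicontinuous in $g$, which ranges over a weak\* compact ball of $L^\infty$. By Fan's theorem, there is one $g$ with $\mathcal L(\nu,g)\le\omega'$ for every $\nu$.

Take $\nu_0$ and $\nu_1$ to be the same point mass at $x\in E$. This gives

$$P(x)\le2Ls,\qquad P(0)\le2Ls^2/(\eta p).$$

By Lemma 6 and $\|g\|_\infty\le2Ls$, we get $|G|\le C_\eta Le^Q$ on $\mathbb C$.

Next take arbitrary point masses, and let $B=\sup_{E_0}G$. This gives

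$$B-\omega'\le G\le B\ \text{ on }E_0,\qquad G(x_0)\ge B+1-\omega'.$$

Define $H=1+2(G-B)/\omega'$. Then $|H|\le1$ on $E$ and $H(x_0)\ge2/\omega'-1$.

Finally, $|B|\le|G(0)|+1$ and $Q(0)=\inf Q\ge\gamma L$. Therefore $\log|H|\le(1+o(1))Q$. After division by $1+o(1)$, the function $\log|H|$ is a competitor, and so is at most $u$. □

### B.3 Proof of Theorems 1 and 2

Let $\mathcal A=\{\|\xi\|_\infty<2\sqrt L\}$, an event of probability at least $1-2/p$.

We first justify the reduction for $c>c_0=13\sqrt L$. On $\mathcal A$, its first step never rejects under the null, and always rejects if $\max_jd(\theta_j)\ge4\sqrt L$. For every other $\theta$, on $\mathcal A$, the numbers $Y_j$ and $\theta_j$ lie on the same side of $c/2$ and of $-c/2$. The shifted data then equal $\theta'+\xi$, where $\theta'$ is the shifted parameter. The shift preserves the support and the distance of each coordinate from the allowed values.

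The quantities $\delta$ and $T$ take the same values at $c$ and $c_0$, the latter by Lemma 2. So under Assumption 1 we may take $c\le13\sqrt L$ in the upper bounds.

**Proof of Theorem 1.** (i) Let $\hat\theta$ be the hard thresholding estimator at level $2\sqrt L$. On $\mathcal A$ we have $\|\hat\theta-\theta\|_q\le4s^{1/q}\sqrt L$. Rejecting when $d_q(\hat\theta)$ exceeds this bound gives vanishing risk at $\rho=9s^{1/q}\sqrt L$. At $\rho=9s^{1/q}c$ the alternative is empty.

For the lower bound, place the value $\mu=(c/2)\wedge\sqrt{\gamma L}$ on a uniformly random set of $s$ coordinates. Then $d_q(\theta)=s^{1/q}\mu$. The overlap of two such sets is dominated in convex order by a $\mathrm{Bin}(s,s/p)$ variable. The second moment of the likelihood ratio against $\theta=0$ is therefore at most

$$(1+se^{\mu^2}/p)^s\le\exp(p^{-\gamma})\to1 .$$

(ii) If $N<\pi$, then $c\le C\delta$, and the alternative is empty at a large multiple of $s^{1/q}\delta$. If $N\ge\pi$, then $1/(c\tau^2)\le C\delta$, and (B.1) gives $\Lambda^q\le1+CG_0$. Summing over the support yields

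$$\{c\tau^2d_q(\theta)\}^q\le s+C\sum_jG_0(\theta_j).$$

Thus $\sum_jG_0(\theta_j)\ge2s$ once $d_q(\theta)$ exceeds a large multiple of $s^{1/q}\delta$. Lemma 4 applies with $A=1$ and $\eta=1/2$.

For the lower bound, take $x_0=c-\delta/2$. Then $u(x_0)\le3/2$, by (2.4) if $c\le a$ and by (2.3) if $c>a$. Apply Lemma 5 with $\omega=1/4$ and $\omega'=1/3$. Its conclusion would give $5\le e^{3/2+o(1)}$, which is false. So the risk against $\Theta$ tends to one, and every $\theta\in\Theta$ has $d_q(\theta)\ge(s/4)^{1/q}\delta/2$. □

**Proof of Theorem 2.**

**Step 1: lower bounds.** Let $\omega<\omega'<\operatorname{sech}^2(t/2)$ and $x_0=c-t^2/T^2$. For large $p$ we have $x_0>c/2$. Suppose that the risk against $\Theta$ does not tend to one, and take $H$ from Lemma 5.

By (2.5) and Montel's theorem, the functions $\zeta\mapsto H(c+\zeta^2/T^2)$ converge along a subsequence to an entire function $\Phi$. This function is real on $\mathbb R$ and satisfies $|\Phi(\zeta)|\le e^{|\operatorname{Im}\zeta|}$. The inequality of Duffin and Schaeffer gives

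$$2/\omega'-1\le\Phi(it)\le\cosh t.$$

This says that $\omega'\ge\operatorname{sech}^2(t/2)$, a contradiction. The lower bound in (i) follows.

Every $\theta\in\Theta$ has $d_q(\theta)\ge(\omega s)^{1/q}t^2/T^2$. Choosing $t$ to attain $K_q$, and $\omega$ close to $\operatorname{sech}^2(t/2)$, gives the lower bound in (ii).

**Step 2: upper bounds.** Take $G$ from Lemma 3. By Lemma 4 with $A=1+2\eta$, it suffices to show that $\sum_jG(\theta_j)\ge(1+4\eta)s$ under the alternative.

Write $\lambda(x)=T^2d(x)$. Since $c\le13\sqrt L$, we have $\lambda\asymp\Lambda$. By (B.1), $G\ge\eta G_0$ and $N\to\infty$,

$$\lambda^{q+1}\le C_\eta G\ \ \text{if }|x|\ge c/2,\qquad\lambda^{q+1}\le o(1)\,G\ \ \text{if }|x|\le c/2.\tag{B.3}$$

For (i), use Lemma 3 when $\lambda$ is at most a large constant, and (B.3) when it is larger. This gives

$$G(x)\ge\cosh^2\{(1-4\eta)t/2\}-o(1)\qquad\text{for }c/2\le|x|\le c-t^2/T^2.$$

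Since $G\ge0$ and $\omega\cosh^2(t/2)>1$, the required inequality holds for small $\eta$.

For (ii), put $K=K_q/(1-4\eta)^2$. Taking $t=2$ in (1.3) shows that $K>1$. We claim that, for large $p$,

$$\lambda^q\le K^qG+\eta\quad\text{on }\mathbb R.\tag{B.4}$$

There is nothing to prove on $E$. For $|x|<c$, fix a large constant $\lambda_0$ and consider three cases.

- If $|x|\ge c/2$ and $\lambda\le\lambda_0$, the definition of $K_q$ gives $\lambda^q\le K^q\cosh^2\{(1-4\eta)\sqrt\lambda/2\}$. Lemma 3 then gives (B.4).
- If $|x|\ge c/2$ and $\lambda>\lambda_0$, then (B.3) gives $\lambda^q\le C_\eta G/\lambda_0\le G$.
- If $|x|<c/2$, then (B.3) gives $\lambda^q\le\eta+\eta^{-1/q}\lambda^{q+1}\le\eta+G$.

Now sum (B.4) over the support of $\theta$. If $d_q(\theta)\ge CK_qs^{1/q}/T^2$ with $C>1$, then

$$\sum_jG(\theta_j)\ge\{C^q(1-4\eta)^{2q}-\eta\}s.$$

For small $\eta$ this is at least $(1+4\eta)s$. □

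**Proof of Corollary 1.** Take $s=p$ and $c=13\sqrt L$, so that $T^2=\kappa L^{3/2}$. Reject if $\min_jY_j<-2\sqrt L$, or if the test of Theorem 2 rejects for the data $(Y_j+c)_j$. On $\mathcal A$, the first rule makes no false rejection and detects any coordinate $\theta_j\le-4\sqrt L$. For all other $\theta$ we have $d(\theta_j+c)=\max(-\theta_j,0)$. This proves the upper bound.

For the lower bound, use the null and the set $\Theta$ from Step 1 above. Replace $Y_j$ by $|Y_j|-c$ whenever $|Y_j|>c/2$. On $\mathcal A$, the new data equal $\theta'+\xi'$, where $\theta'_j=(|\theta_j|-c)\mathbf 1\{\theta_j\ne0\}$ and $\xi_j'=\pm\xi_j$, with the sign determined by $\theta_j$. The distance from $\theta'$ to the orthant is $d_q(\theta)$. An orthant test with nontrivial risk below the stated rate would therefore contradict Step 1. □

## C Proof of results in Section 4

**Proof of Theorem 3.**

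**Step 1: upper bound.** We use sample splitting and debiasing, in the manner of Carpentier and Verzelen (2021). Compute the estimator $\hat\beta$ of Lemma 7 from $n_1$ observations, where $sL\ll n_1\ll n$. Then $e=\beta-\hat\beta$ satisfies $\|e\|_2=o_P(\sigma)$.

On the remaining $n_2$ observations, put

$$r=Y-X\hat\beta,\qquad\hat\sigma^2=\|r\|_2^2/n_2,\qquad Z=\hat\beta+X^\top r/n_2 .$$

Let $\sigma_1^2=\sigma^2+\|e\|_2^2$. Conditionally on the first sample and on $r$,

$$Z\sim N\Big(\beta+\Big(\frac{\hat\sigma^2}{\sigma_1^2}-1\Big)e,\ \ \frac{\hat\sigma^2}{n_2}\Big(\mathbb I_p-\frac{ee^\top}{\sigma_1^2}\Big)\Big).$$

We have $\hat\sigma^2/\sigma_1^2-1=O_P(n^{-1/2})$, so the standardized shift of the mean has norm $o_P(1)$. The standardized covariance differs from the identity by a rank-one matrix of norm $o_P(1)$. Hence this law is within $o_P(1)$ in total variation of $N(\beta,\hat\sigma^2\mathbb I_p/n_2)$, uniformly in $\beta$.

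After rescaling, this is the model (1.1) with the known threshold $\sqrt{n_2}\,c_n/\hat\sigma=(1+o_P(1))c$. By adding a little independent noise, we may round $\hat\sigma$ up to an integer power of $1+1/n$, so that only countably many tests are involved. Theorems 1 and 2 hold along every sequence of thresholds, and therefore uniformly over those in question. Lemma 1(iv) completes the upper bound.

**Step 2: lower bound.** Let $p'=p\wedge\lfloor n/L\rfloor$, so that $s\le p'=o(n)$. Set all but the first $p'$ coefficients to zero, and let $X'$ consist of the corresponding columns. With probability tending to one, $X'^\top X'\preceq n'\mathbb I$ for a deterministic $n'\sim n$.

Given $X$ and $\sigma$, the least squares estimator is sufficient and has law $N(\beta,\sigma^2(X'^\top X')^{-1})$. On the event above, it can be generated from an $N(\beta,\sigma^2\mathbb I/n')$ vector by adding independent noise. The sequence model lower bounds thus apply in dimension $p'$.

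Since $\log p'\asymp L$, the rate is unchanged. If $c\ge5\sqrt L$, then $T$ is asymptotically unchanged by Lemmas 2 and 1(iv). If $p\le n^{1+o(1)}$, then $\log p'\sim L$, and Lemma 1(iv) gives the same conclusion. □

**Proof of Theorem 4.** Compute $\hat\beta$ from half of the sample. By Lemma 7, thresholding it at $c_n/4$ recovers the support $S$ with probability tending to one.

On the other half, least squares on $S$ gives an $N(\beta_S,\sigma^2\Gamma)$ vector, where $\Gamma=(X_S^\top X_S)^{-1}$. It also gives an independent estimate $\hat\sigma^2=\sigma^2\{1+O_P(n^{-1/2})\}$. With probability tending to one, $\Gamma\preceq3C_0\mathbb I/n$.

Add independent Gaussian noise with covariance $\hat\sigma^2(3C_0\mathbb I/n-\Gamma)$. The resulting conditional law is within $O_P(\sqrt{s/n})$ in total variation of $N(\beta_S,3C_0\hat\sigma^2\mathbb I/n)$. Pad the vector with pure noise to length $s$, and apply Theorem 1(ii) in dimension $s$.

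For the lower bound, repeat Step 2 of the previous proof with $\Sigma=\mathbb I_p$ and $p'=s$. The alternatives used for Theorem 1(ii) have entries in $E\cup\{0,x_0\}$ with $x_0\ge c/2$, so they satisfy the restriction. □

## D Technical tools

**Lemma 6.** *Let $g$ be real, bounded and measurable, and let $G(x)=\mathbb Eg(x+\xi_1)$. Then $G$ extends to an entire function with $|G(z)|\le\|g\|_\infty e^{y^2/2}$. For every real $x_1$,*

$$\mathbb Eg(x_1+\xi_1)^2=\frac1\pi\int_{\mathbb C}|G(x_1+z)|^2e^{-|z|^2}\,dx\,dy,$$

$$|G(x_1+z)|^2\le e^{|z|^2}\,\mathbb Eg(x_1+\xi_1)^2 .$$

*Proof of Lemma 6.* These are standard properties of the Segal–Bargmann transform. The first bound follows by taking the modulus of the Gaussian kernel. The Hermite expansion of $g(x_1+\cdot)$ gives

$$\mathbb Eg(x_1+\xi_1)^2=\sum_{k\ge0}G^{(k)}(x_1)^2/k!.$$

Integrating the Taylor series of $G$ in polar coordinates gives the identity. Applying the Cauchy–Schwarz inequality to that series gives the last bound. □

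**Lemma 7** (Belloni, Chernozhukov and Wang, 2011; Raskutti, Wainwright and Yu, 2010). *In the model of Section 4, suppose that the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$ and that $sL=o(n)$. The square-root Lasso, which does not use $\sigma$ or $\Sigma$, satisfies $\|\hat\beta-\beta\|_2=O_P(\sigma\sqrt{sL/n})$ uniformly over $s$-sparse $\beta$.*

We have also used the following three theorems.

**Hörmander (1965).** If $\varphi$ is subharmonic on $\mathbb C$ with $\Delta\varphi\ge2\eta>0$, and $\int|\psi|^2e^{-\varphi}<\infty$, then $\bar\partial k=\psi$ has a solution with $\int|k|^2e^{-\varphi}\le(2/\eta)\int|\psi|^2e^{-\varphi}$.

**Duffin and Schaeffer (1938).** If $\Phi$ is entire of exponential type at most one, and is real and bounded by one in modulus on $\mathbb R$, then $|\Phi(\zeta)|\le\cosh(\operatorname{Im}\zeta)$.

**Fan (1953).** Let $\mathcal L(\nu,g)$ be concave in $\nu$ on a convex set, and convex and lower semicontinuous in $g$ on a compact convex Hausdorff set. Then $\sup_\nu\min_g\mathcal L=\min_g\sup_\nu\mathcal L$.
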